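# The Optimal Trade-off between Mistakes and Regret for Finite Hypothesis Classes under Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that expects realizable input wants a small mistake bound if some hypothesis is correct, and small regret if none is. With full feedback, Sharma and Murthy obtain both by switching to Weighted Majority once every hypothesis has been refuted. With limited feedback, the learner may never see a refutation, and looking for one costs mistakes.

We determine the resulting trade-off, up to constant factors, for every finite loss and feedback matrix. Each such game has an easily computed *depth* $r$. If $1\le r<\infty$, the best mistake bound for $n$ hypotheses, $T$ rounds and regret at most $R$ is of order
$$\min\Big\{n^{1/(r-1)},\ W^{1/r},\ (\lambda^rT)^{1/(r+1)}\Big\}.$$
Here $\lambda\le 1+\ln n$ is explicit, and a linear program decides whether $W=n+T/R$ or $W=n\ln(e+T/(nR))$. The formula holds once $R$ exceeds twice the minimax regret by a suitable multiple of $\sqrt{T\ln n}$.

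In particular, the optimal horizon-free mistake bound of a nontrivial game is $\Theta(\log n)$, $\Theta(n^{1/r})$ or infinite, and every integer $r\ge1$ occurs. Demanding sublinear regret as well costs exactly one level of depth.

**Keywords:** Online learning, finite hypothesis class, mistake bound, regret, partial monitoring, apple tasting.

## I. Introduction

### A. Online Learning with Limited Feedback

In many prediction tasks the true label is not announced. The learner receives only a signal, which depends on its own prediction. This protocol is known as partial monitoring.

> **Algorithm 1: Online learning with limited feedback**
>
> For $t=1,\dots,T$:
> 1. Receive $x_t\in\mathcal X$ and predict $p_t\in\mathcal D$.
> 2. Suffer the loss $\ell(p_t,y_t)$.
> 3. Observe only the signal $\Phi(p_t,y_t)$.

Two applications will serve as examples.

(i) **Spam filtering.** The user corrects delivered messages but never sees discarded ones. This is *apple tasting* [4].

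(ii) **Forecasting with a tolerance.** A forecast is acceptable if it is close to the truth. Gross errors are reported, while near misses go unnoticed.

In both, a learner that has settled on a hypothesis can lose in every round without knowing it. To protect itself it must keep making informative predictions, and these may be mistakes on realizable input. We determine the price of that protection.

### B. Basic Settings and Terminologies

(i) **Game.** A game consists of finite sets of labels and predictions $\mathcal Y\subseteq\mathcal D$, a loss $\ell:\mathcal D\times\mathcal Y\to[0,1]$ with $\ell(y,y)=0$, and an arbitrary signal function $\Phi$ on $\mathcal D\times\mathcal Y$. We exclude the trivial games, in which one prediction has zero loss on all labels.

Let $K=|\mathcal D|$ and let $\ell_0$ be the smallest positive loss. For a distribution $q$ on $\mathcal D$, write $\ell(q,z)=\mathbb E_{a\sim q}\ell(a,z)$. Constants in $O$, $\Omega$ and $\Theta$ depend only on the game.

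(ii) **Hypothesis class and input.** The class $\mathcal H$ consists of at most $n$ functions $\mathcal X\to\mathcal Y$. An input sequence has length at most $T$ and is fixed before play. It is *realizable* if $y_t=h(x_t)$ for some $h\in\mathcal H$ and all $t$. Learners may randomize, and they know the game, $\mathcal H$ and $T$. We assume $n\ge4K$ and $T\ge\ln n$.

(iii) **Mistake bound and regret.** The *mistake bound* of a learner is its largest expected total loss on a realizable sequence. Its *regret* is the largest value, over all sequences and all $h\in\mathcal H$, of
$$\mathbb E\sum_t\ell(p_t,y_t)-\sum_t\ell(h(x_t),y_t).$$

(iv) **The trade-off.** Let $R^*(n,T)$ be the best possible regret for the worst class of size at most $n$. Let $M(n,T,R)$ be the best possible mistake bound among learners with regret at most $R$, again for the worst such class. It is infinite if some class has no such learner.

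(v) **Depth.** A prediction $a$ *separates* two labels $z,y$ if $\Phi(a,z)\ne\Phi(a,y)$.

**Definition 1.** For a label $y$, put $A_0(y)=\mathcal D$ and, for $j\ge1$,
$$
\begin{aligned}
Z_j(y)&=\{z\in\mathcal Y:\text{ no }a\in A_{j-1}(y)\text{ separates }z\text{ and }y\},\\
A_j(y)&=\{a\in\mathcal D:\ell(a,z)=0\text{ for all }z\in Z_j(y)\}.
\end{aligned}
$$
The *depth* of the game is $r=\sup\{j:A_j(y)\ne\emptyset\text{ for all }y\}$.

We omit $y$ when it is clear. By induction, $A_0\supseteq A_1\supseteq\cdots$ and $y\in Z_1\subseteq Z_2\subseteq\cdots$. Both chains stabilize within $K+1$ steps, so $r$ is computable in polynomial time. The sets $Z_1(y)$ partition $\mathcal Y$ into classes of indistinguishable labels. Three facts follow directly from the definition.

- **(F1)** If $z\in Z_j$, then predictions in $A_j$ have zero loss on $z$, and predictions in $A_{j-1}$ give the same signal on $z$ as on $y$.
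- **(F2)** If $z\notin Z_j$, then a uniform prediction from $A_{j-1}$ separates $z$ and $y$ with probability at least $1/K$.
- **(F3)** If $a\notin A_j$, then $\ell(a,z)\ge\ell_0$ for some $z\in Z_j$.

(vi) **Ties.** At finite depth one more property of the game matters.

**Definition 2.** Let $1\le r<\infty$ and
$$B(y)=\{b\in\mathcal Y:\ell(b,z')=0\text{ for some }z'\in Z_r(y)\}.$$
The game is *untied* if for every $y$ there is a distribution $q_y$ on $A_r(y)$ such that
$$\ell(q_y,z)\le\ell(b,z)\qquad\text{for all }b\in B(y),\ z\in Z_{r+1}(y).\tag{1}$$
Otherwise it is *tied*.

In a tied game, a hypothesis can match the learner's zero loss on hard-to-detect labels and later overtake it unseen. Finally, put
$$\lambda=1+\frac{\ln n}{\ln(2+T/\ln n)},\qquad
W=\begin{cases}n+T/R&\text{if the game is tied,}\\ n\ln\big(e+\frac{T}{nR}\big)&\text{if it is untied.}\end{cases}$$
Our assumptions give $\lambda\le2\ln n\le2T$.

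## II. Existing Methodologies

### A. Finite hypothesis class and realizable case

With full feedback and binary labels, Consistent makes at most $n-1$ mistakes, Halving at most $\log_2n$, and the Standard Optimal Algorithm (SOA) at most the Littlestone dimension [2]. A logarithmic bound survives under bandit feedback with a fixed number of labels [5].

For apple tasting, Helmbold, Littlestone and Long [4] found the optimal expected mistake bound. In our notation it is $\Theta(\min\{n,\sqrt{\lambda T}\})$. Raman et al. [6] classified apple tasting rates for arbitrary classes, and Chase and Mehalel [7] treated deterministic learners.

### B. Finite hypothesis class and unrealizable case

With full feedback, randomized Weighted Majority has regret $O(\sqrt{T\ln n})$ [3]. For finite partial monitoring games, the minimax regret against the best fixed prediction is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [8], [9], [10]. Other exponents appear with infinitely many outcomes or a different notion of regret [11]. These classifications optimize a single guarantee.

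### C. Both cases at once

Sharma and Murthy [1] couple each of Consistent, Halving and SOA with Weighted Majority. Their learners keep a mistake bound independent of $T$ and still have sublinear regret. They propose limited feedback as a further setting for this approach.

Conflicts between two guarantees are known in particular models. Lattimore [12] describes the cost of favouring one arm of a bandit. Lee, Luo and Zhang [13] show that, for weakly observable feedback graphs, nearly constant regret when the best arm has zero loss forces nearly linear regret on other inputs.

## III. Proposed Methodologies and Theoretical Results

### A. Problem Statement and Objectives

We have two objectives, for every finite game.

(i) Decide whether a mistake bound independent of $T$ is compatible with sublinear regret, and find the best such bound.

(ii) Determine $M(n,T,R)$ in all three parameters.

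Theorem 6 and Corollary 7 give the answers.

### B. Approach

As in [1], our learners keep a version space $V$, initially $\mathcal H$. After each round they delete every $h$ for which $\Phi(p_t,h(x_t))$ differs from the observed signal. If $V$ becomes empty, they start a fallback learner $\mathcal L$ afresh on the remaining rounds.

Any learner can serve as $\mathcal L$. Denote its regret by $R_{\mathcal L}$. Conditional on the switching time, the remaining sequence is fixed. The rounds after the switch therefore add at most $R_{\mathcal L}$ to the regret against each hypothesis. On realizable input the switch never occurs. **All sums in the upper bounds below run over the rounds before the switch.**

In each of these rounds the learner selects a leading label $\hat y_t$. A *surprise* is a signal different from $\Phi(p_t,\hat y_t)$. Surprises shrink $V$ quickly, so there are few of them, and we charge losses to them.

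A label in $Z_{j+1}\setminus Z_j$ can make predictions in $A_j$ costly, but it is exposed by predictions in $A_{j-1}$. This suggests playing $A_{j-1}$ about $\varepsilon$ times as often as $A_j$. Similar alternating sets and powers of $\varepsilon$ appear in limit-sure strategies for concurrent reachability games [14]. The use of lopsided votes to obtain $\lambda$ in place of $\ln n$ follows the apple tasting bound of [4].

### C. Proposed Methodologies

#### (i) Infinite depth

Let $A_\infty(y)\neq\emptyset$ and $Z_\infty(y)$ be the stable values of the two chains.

> **Algorithm 2: Plurality with fallback**
>
> While $V\ne\emptyset$:
> 1. Let $\hat y_t$ be a most frequent value of $h(x_t)$ over $h\in V$.
> 2. Predict uniformly from $A_\infty(\hat y_t)$ and update $V$.
>
> Then run $\mathcal L$.

**Theorem 1.** *If $r=\infty$, Algorithm 2 has mistake bound $O(\ln n)$ and regret at most $R_{\mathcal L}+O(\ln n)$.*

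*Proof.* If $y_t\in Z_\infty(\hat y_t)$, the loss is zero by (F1). Otherwise a surprise has probability at least $1/K$ by (F2). Each surprise deletes at least a $1/K$ fraction of $V$, so there are at most $1+K\ln n$ of them. On every sequence, the expected loss before the switch is thus at most $K(1+K\ln n)$. ∎

#### (ii) Finite depth

Let $1\le r<\infty$. The next algorithm has a height $s\in\{1,\dots,r\}$, a ratio $0<\varepsilon\le1/4$, default distributions $q_y$, and *audit rates* $\mu_t\le1/2$. Put
$$\beta=\sqrt{\frac{\ln n}{T}},\qquad \Lambda=1+\frac{\ln n}{\ln(1/\varepsilon)}\le2\ln n,\qquad\kappa=\frac{8K\Lambda}{\ell_0}.$$
Let $J\in\{0,\dots,s-1\}$ be random, with $\Pr(J=j)=\varepsilon^{s-1-j}$ for $j\le s-2$ and the remaining mass on $s-1$. For $0\le j\le s-1$,
$$\Pr(J=j)\ge\tfrac12\varepsilon^{s-1-j},\qquad\Pr(J\le j)\le2\varepsilon^{s-1-j}.\tag{2}$$

> **Algorithm 3: Cascade with fallback**
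>
> While $V\ne\emptyset$:
> 1. Choose $\hat y_t$ to maximize $|\{h\in V:h(x_t)\in Z_1(\hat y_t)\}|$. The sets $A_j,Z_j$ below are those of $\hat y_t$.
> 2. If more than $\sqrt\varepsilon\,|V|$ members of $V$ have $h(x_t)\notin Z_1$, the round is *split*. Predict uniformly from $\mathcal D$.
> 3. Otherwise the round is *ordinary*. Call it *open* if some $h\in V$ has $h(x_t)\notin Z_s$. Set $\delta_t=\mu_t+\varepsilon\mathbf 1[\text{open}]$.
>    - With probability $\delta_t$, *probe*: draw $J$ and predict uniformly from $A_J$.
>    - Otherwise *rest*: predict uniformly from $A_s$ with probability $\beta$, and from $q_{\hat y_t}$ with probability $1-\beta$.
> 4. Update $V$.
>
> Then run $\mathcal L$.

We use three variants. In each, $q_y$ is supported on $A_r(y)\subseteq A_s(y)$, and $Q$ denotes an upper bound on $\sum_t\mu_t$. Variants (b) and (c) have a parameter $\rho\ge2\kappa$.

**(a) No audit**, for $r\ge2$. Take $s=r-1$, $\mu_t=0$ and any $q_y$. Put $Q=\rho=0$.

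**(b) Constant audit.** Take $s=r$, $\mu_t=\kappa/\rho$ and any $q_y$. Then $Q=\kappa T/\rho$.

**(c) Decaying audit**, for untied games. Take $s=r$ and $q_y$ as in (1). A hypothesis $h\in\mathcal H$, whether deleted or not, *dissents* in an ordinary round if $h(x_t)\notin B(\hat y_t)$. Let $D_t(h)$ count its dissents up to and including round $t$. Set
$$\mu_t=\max\Big\{\frac{\kappa}{\rho+D_t(h)}:h\text{ dissents in round }t\Big\},$$
with $\mu_t=0$ if none dissents.

To find $Q$ in (c), assign each round with $\mu_t>0$ to a hypothesis attaining the maximum. A hypothesis assigned $T_h$ rounds has distinct positive counts in them, so it contributes at most $\kappa\ln(1+T_h/\rho)$. Since $\sum_hT_h\le T$, concavity allows
$$Q=\kappa n\ln\Big(1+\frac{T}{n\rho}\Big).$$

#### Analysis of Cascade

Let $\sigma_t$ be the conditional probability of a surprise in an ordinary round, given the past. Put $\sigma_t=0$ in split rounds. The following four estimates hold on every sequence.

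*Surprises.* A surprise in an ordinary round leaves at most $\sqrt\varepsilon\,|V|$ hypotheses. There are therefore never more than $1+2\ln n/\ln(1/\varepsilon)\le2\Lambda$ such surprises, and
$$\mathbb E\sum_t\sigma_t\le2\Lambda.\tag{3}$$

*Split rounds.* By the choice of $\hat y_t$, in a split round more than a $\sqrt\varepsilon$ fraction of $V$ has its label outside $Z_1(y_t)$. Each such hypothesis is deleted with probability at least $1/K$.

Consider the potential $1+\ln|V|$, taken as $0$ for empty $V$. It falls by at least the deleted fraction, and so by at least $\sqrt\varepsilon/K$ in expectation. Since $\sqrt\varepsilon\ln(1/\varepsilon)\le1$, the expected number of split rounds is at most
$$K(1+\ln n)/\sqrt\varepsilon\le K\Lambda/\varepsilon.$$

*Open rounds.* In an open round, $V$ has one member with label in $Z_1$ and another with label outside $Z_s$. By (2) and (F2), the prediction separates these labels with probability at least $\varepsilon/(2K)$. At least one of the two is then deleted. The expected number of open rounds is thus at most $2Kn/\varepsilon$, and
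$$\mathbb E\sum_t\delta_t\le\min\{2Kn,\varepsilon T\}+Q.\tag{4}$$

*Probes.* If $y_t\in Z_1$, a probe can lose only when $J=0$. Probing then contributes at most $\delta_t\varepsilon^{s-1}$ to the expected loss of the round.

Otherwise let $i\le s$ be the largest index with $y_t\notin Z_i$. By (2) and (F2),
$$\sigma_t\ge\frac{\delta_t\varepsilon^{s-i}}{2K}.\tag{5}$$
If $i<s$, then $y_t\in Z_{i+1}$ and a probe can lose only when $J\le i$. The contribution is then at most $2\delta_t\varepsilon^{s-1-i}$. This bound also holds trivially for $i=s$. By (5), it is at most $4K\sigma_t/\varepsilon$.

Together, these estimates show that split rounds and probes have total expected loss $O(U)$, where
$$U=\frac\Lambda\varepsilon+\varepsilon^{s-1}\big(\min\{n,\varepsilon T\}+Q\big).\tag{6}$$
It remains to account for rests.

**Case 1: The input sequence is realizable.** A rest predicts from $A_s$, so it can lose only if $y_t\notin Z_s$. The true hypothesis belongs to $V$, so such a round is open, and (5) gives $\sigma_t\ge\varepsilon/(2K)$. By (3), rests have total expected loss at most $4K\Lambda/\varepsilon=O(U)$.

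**Case 2: The input sequence is arbitrary.** Fix $h\in\mathcal H$. In ordinary rounds put
$$g_t=\ell(q_{\hat y_t},y_t)-\ell(h(x_t),y_t).$$
Resting contributes at most $\beta+\ell(q_{\hat y_t},y_t)$ to the expected loss of such a round. The regret against $h$ before the switch is therefore at most
$$O(U)+\sqrt{T\ln n}+\mathbb E\sum_{t\text{ ordinary}}g_t.\tag{7}$$

The learner rests with probability at least $1/4$. By (F2), $y_t\notin Z_{s+1}$ then implies $\sigma_t\ge\beta/(4K)$. Hence
$$\mathbb E\sum_{t\text{ ordinary}}\mathbf 1[y_t\notin Z_{s+1}]\le\frac{8K\Lambda}{\beta}=O(\sqrt{T\ln n}).\tag{8}$$

In variant (a), $q_y$ is supported on $A_{s+1}$. So $g_t\le\mathbf 1[y_t\notin Z_{s+1}]$, and (8) applies.

In variant (b), (5) gives $g_t\le\mathbf 1[y_t\notin Z_r]\le2K\rho\sigma_t/\kappa$. By (3), the expected sum is at most $\rho$.

In variant (c), rounds in which $h$ does not dissent satisfy $g_t\le\mathbf 1[y_t\notin Z_{r+1}]$ by (1), and (8) applies to them. Suppose that $h$ dissents. If $y_t\in Z_r$, then $q_{\hat y_t}$ has zero loss, while $h$ loses at least $\ell_0$ by the definition of $B$. Using (5) and $\delta_t\ge\kappa/(\rho+D_t(h))$, we get
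$$g_t\le-\ell_0+2\cdot\mathbf 1[y_t\notin Z_r]\le-\ell_0+\frac{\ell_0}{2\Lambda}\,\sigma_t\,(\rho+D_t(h)).$$

Let $D$ be the final number of dissents of $h$. Whether $h$ dissents, and the count $D_t(h)$, are determined before $p_t$ is drawn. Inside an expectation we may therefore replace $\sigma_t$ by the indicator of a surprise. There are at most $2\Lambda$ surprises, and $D_t(h)\le D$. Thus
$$\mathbb E\sum_{t:\,h\text{ dissents}}g_t\le-\ell_0\,\mathbb ED+\ell_0(\rho+\mathbb ED)\le\rho.$$

Substituting these bounds in (7) proves the following theorem.

**Theorem 2.** *Each variant of Algorithm 3 has mistake bound $O(U)$ and regret at most*
$$R_{\mathcal L}+\rho+O\big(U+\sqrt{T\ln n}\big).$$

### D. Lower Bounds

Let $r<\infty$ and fix a label $y$ with $A_{r+1}(y)=\emptyset$. The sets $A_j,Z_j,B$ now refer to this label. The instances are $x_t=t$. For an interval of rounds $I$ and a label $z$, let $h_{I,z}$ equal $z$ on $I$ and $y$ elsewhere.

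The *reference run* of a learner is its run when every label is $y$. We couple all runs by giving them the same random seed. Another run agrees with the reference run for as long as the reference predictions do not separate its labels from $y$.

Consider a complete $m$-ary tree of depth $d\ge1$ whose leaves are consecutive nonempty intervals. Let $I_v$ be the union of the leaves below a node $v$. The *tree class* consists of all $h_{I_v,z}$ with $v$ internal and $z\in\mathcal Y$. It has at most $2Km^{d-1}$ members. This includes $m=1$, when all the intervals coincide.

**Lemma 3.** *Suppose a learner has expected loss at most $M$ on the sequence labelled by each member of the tree class. Then there is a path $v_0,\dots,v_d$ from the root to a leaf such that the event*
$$F=\{\text{in the reference run, }p_t\in A_j\text{ for all }0\le j\le d\text{ and }t\in I_{v_j}\}$$
*has probability at least $1-dKM/(\ell_0m)$.*

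*Proof.* For a node $v$ at depth $j$, let $E_v$ be the event that all reference predictions in $I_v$ lie in $A_j$. At the root this event is certain.

Let $v$ be internal and $z\in Z_{j+1}$. By (F1), on $E_v$ the run with labels $h_{I_v,z}$ equals the reference run. The reference predictions therefore satisfy
$$\mathbb E\Big[\mathbf 1_{E_v}\sum_{t\in I_v}\ell(p_t,z)\Big]\le M.$$
Summing over $z\in Z_{j+1}$ and using (F3),
$$\mathbb E\Big[\mathbf 1_{E_v}\,\big|\{t\in I_v:p_t\notin A_{j+1}\}\big|\Big]\le KM/\ell_0.$$
The $m$ children of $v$ have disjoint intervals, so one child $w$ has $\Pr(E_v\setminus E_w)\le KM/(\ell_0m)$. Descend to such a child at each step and take a union bound. ∎

The first lower bound does not use the regret constraint.

**Theorem 4.** *For every $R$, the quantity $M(n,T,R)$ is $\Omega(T)$ if $r=0$, and $\Omega(\ln n)$ if $r=\infty$. If $1\le r<\infty$, it is*
$$\Omega\big(\min\{n^{1/r},(\lambda^rT)^{1/(r+1)}\}\big).$$

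*Proof.* For $r=\infty$, take all labellings of $\min\{T,\lfloor\log_Kn\rfloor\}$ points. The game is nontrivial, so independent uniform labels cost at least $\ell_0/K$ per round in expectation.

For finite $r$, apply Lemma 3 with $d=r+1$ and leaves of length one. Since $A_{r+1}=\emptyset$, the event $F$ is empty. Hence $M=\Omega(m)$, with at most $2Km^r$ hypotheses and $m^{r+1}$ rounds. For $r=0$, take $m=T$.

For $r\ge1$, take the product of $k$ tree classes on consecutive segments of rounds, and choose the true hypothesis one segment at a time. Once the earlier choices are fixed, the learner's behaviour on the next segment is that of a randomized learner for one tree class. Some choice for that segment costs $\Omega(m)$, and later choices do not affect this cost. Thus
$$M(n,T,R)=\Omega(km)\quad\text{whenever}\quad(2Km^r)^k\le n,\quad km^{r+1}\le T.\tag{9}$$

Put $u=T/\ln n\ge1$ and $\omega=\ln(2+u)\ge1$. Fix a constant $\alpha\ge2$ with $\alpha\ge2+\ln(4K\alpha)$.

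If $\ln n<\alpha\omega$, then $\lambda=O(1)$. Taking $k=1$ and the largest admissible $m$ in (9) proves the claim.

Otherwise take $k=\lfloor\ln n/(\alpha\omega)\rfloor=\Theta(\lambda)$ and $m=\lfloor(T/k)^{1/(r+1)}\rfloor\ge1$. Then $m^r\le T/k\le2\alpha u\omega$, so
$$k\ln(2Km^r)\le\frac{\ln n}{\alpha\omega}\big(\ln(4K\alpha)+2\omega\big)\le\ln n.$$
Thus (9) applies, and $km=\Theta((\lambda^rT)^{1/(r+1)})$. ∎

This construction spends about $m^r$ hypotheses on its last internal level. If the learner also promises small regret, unrealizable sequences can do the work of that level. The tree then needs only about $m^{r-1}$ hypotheses. Below, $n^{1/(r-1)}$ means $\infty$ when $r=1$.

**Theorem 5.** *Let $1\le r<\infty$. There is a constant $C_0$ such that, for $R\ge1$ and $T\ge C_0nR$,*
$$M(n,T,R)=\Omega\big(\min\{n^{1/(r-1)},W^{1/r}\}\big).$$

*Proof.* In each case below, we divide an initial part of the horizon into $N=\Theta(W)$ intervals, called *windows*. Let $m$ be the largest integer with $m^r\le N$ and $4Km^{r-1}\le n$. Then $m\ge1$, and $m$ has the order claimed in the theorem.

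Use the first $m^r$ windows as the leaves of a tree of depth $r$. Its tree class has at most $n/2$ members. Consider a learner with mistake bound $M$ and regret at most $R$, and take the path and event $F$ from Lemma 3. We show that $\Pr(F)$ is bounded away from $1$. The lemma then gives $M=\Omega(m)$.

**Case 1: The game is tied.** Choose $y$ for which (1) is infeasible. This label has $A_{r+1}=\emptyset$, since any member of $A_{r+1}$ would satisfy (1). By compactness,
$$\Delta=\min_{q\text{ on }A_r}\ \max_{b\in B,\,z\in Z_{r+1}}\big(\ell(q,z)-\ell(b,z)\big)>0.$$
Use windows of length $L=\lceil3K^2R/\Delta\rceil$. For large $C_0$ there are $\lfloor T/L\rfloor=\Theta(W)$ of them. Let $\mathcal H$ be the tree class.

Suppose that $\Pr(F)\ge1-\Delta/2$. For $t\in I_{v_r}$, let $q_t$ be the law of the reference prediction conditional on $F$. It is supported on $A_r$. By the pigeonhole principle, a single pair $(b,z)\in B\times Z_{r+1}$ satisfies
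$$\ell(q_t,z)\ge\ell(b,z)+\Delta$$
on a set $G\subseteq I_{v_r}$ of at least $L/K^2$ rounds.

Choose $z'\in Z_r$ with $\ell(b,z')=0$. Use the label $z$ on $G$, the label $z'$ on $I_{v_{r-1}}\setminus G$, and $y$ elsewhere. On $F$, the reference predictions lie in $A_r$ on $G$ and in $A_{r-1}$ on $I_{v_{r-1}}$. By (F1), the new run then equals the reference run. Its expected loss is therefore at least
$$\Pr(F)\sum_{t\in G}\ell(q_t,z)\ge|G|\big(\ell(b,z)+\Delta/2\big).$$
The hypothesis $h_{I_{v_{r-1}},b}$ loses exactly $|G|\,\ell(b,z)$. The regret is at least $L\Delta/(2K^2)>R$, a contradiction.

**Case 2: The game is untied.** Put
$$k=\Big\lfloor\frac n{2K}\Big\rfloor,\qquad\tau=1+\Big\lceil\frac{4K}{\ell_0}\Big\rceil,\qquad L=\Big\lceil\frac{5KR}{\ell_0}\Big\rceil,\qquad \nu=\Big\lfloor\log_\tau\frac{T}{kL}\Big\rfloor.$$
Form $k$ consecutive blocks, each made of windows of lengths $L,L\tau,\dots,L\tau^{\nu-1}$. They fit within $T$ rounds. For large $C_0$, the number of windows is $k\nu=\Theta(W)$. Let $\mathcal H$ consist of the tree class and all $h_{I,z}$ with $I$ a block and $z\in\mathcal Y$. It has at most $n$ members.

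Suppose that $\Pr(F)\ge1/2$. Write $I'=I_{v_r}$, and let $I$ be the block containing this window. Since $A_{r+1}=\emptyset$, (F3) gives a label $z\in Z_{r+1}$ for which the reference run satisfies
$$\mathbb E\Big[\mathbf 1_F\sum_{t\in I'}\ell(p_t,z)\Big]\ge\frac{\ell_0|I'|}{2K}.$$

Use the label $z$ from the start of $I'$ to the end of $I$, and $y$ elsewhere. On $F$, the new run agrees with the reference run through the end of $I'$. So the learner's expected loss is at least $\ell_0|I'|/(2K)$.

The hypothesis $h_{I,z}$ can lose only on the earlier windows of $I$. Their total length is at most $|I'|/(\tau-1)\le\ell_0|I'|/(4K)$. The regret is therefore at least $\ell_0L/(4K)>R$, a contradiction. ∎

### E. Contributions

The upper and lower bounds match.

**Theorem 6.** *For every nontrivial finite game there is a constant $C$ with the following property. If $n\ge4K$, $T\ge\ln n$ and $R\ge2R^*(n,T)+C\sqrt{T\ln n}$, then*
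$$
M(n,T,R)=\begin{cases}
\Theta(T),&r=0,\\[2pt]
\Theta\big(\min\{n^{1/(r-1)},\ W^{1/r},\ (\lambda^rT)^{1/(r+1)}\}\big),&1\le r<\infty,\\[2pt]
\Theta(\ln n),&r=\infty.
\end{cases}
$$
*The lower bounds hold for all $R\ge1$.*

*Proof.* For $r=0$ and $r=\infty$, the lower bound is Theorem 4. For the other depths, use Theorem 5 if $T\ge C_0nR$. If $T<C_0nR$, then $W=O(n)$ and Theorem 4 suffices.

For the upper bounds, choose $\mathcal L$ with $R_{\mathcal L}\le R^*(n,T)+1$. If $r=0$, run $\mathcal L$. If $r=\infty$, use Theorem 1. For the other depths, each term of the minimum comes from one tuning of Algorithm 3. In variants (b) and (c) take $\rho=R/4$, which is at least $2\kappa$ when $C\ge128K/\ell_0$.

1. If $r\ge2$, use variant (a) with $\varepsilon=\frac14n^{-1/(r-1)}$. Then $\Lambda\le r$, and (6) gives $U=O(n^{1/(r-1)})$.

2. Take $\varepsilon=\frac14W^{-1/r}$, with variant (b) for a tied game and variant (c) for an untied one. Since $W\ge n$, we have $\Lambda\le r+1$. Hence $\kappa=O(1)$ and $Q=O(W)$, so $U=O(W^{1/r})$.

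3. Use variant (b) with $\varepsilon=\frac18(\lambda/T)^{1/(r+1)}\le\frac14$. Here $\varepsilon^{-(r+1)}\ge32T/\ln n\ge2+T/\ln n$, so $\Lambda\le(r+1)\lambda$. Also $\mu_t=O(\lambda/\sqrt{T\ln n})=O(\sqrt{\lambda/T})=O(\varepsilon)$. Therefore
$$U=O(\lambda/\varepsilon+\varepsilon^rT)=O\big((\lambda^rT)^{1/(r+1)}\big).$$

Use the tuning whose term is smallest. Theorem 2 gives the claimed mistake bound. The third term is $O(\sqrt{\lambda T})$, so the chosen tuning has $U=O(\sqrt{T\ln n})$. Its regret is at most
$$R^*(n,T)+R/4+O(\sqrt{T\ln n}),$$
with a constant independent of $C$. For large $C$, this is at most $R$. ∎

**Corollary 7.** *Fix $n$. Let $R_T=o(T)$ satisfy $R_T\ge R^*(n,T)+C\sqrt{T\ln n}$. For all sufficiently large $T$, the optimal mistake bounds have the following orders, with constants depending only on the game.*

| Game | No regret constraint | Regret at most $R_T$ |
|---|---|---|
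| $r=\infty$ | $\ln n$ | $\ln n$ |
| $2\le r<\infty$ | $n^{1/r}$ | $n^{1/(r-1)}$ |
| $r=1$, untied | $n$ | $n\ln(T/R_T)$ |
| $r=1$, tied | $n$ | $T/R_T$ |

*In the last two rows we also assume $R_T\ge2R^*(n,T)+C\sqrt{T\ln n}$. At depth $0$, both the mistake bound and the regret are linear in $T$.*

*Proof.* Let $T\to\infty$ in Theorem 6, taking $R$ larger than $T$ for the unconstrained column. In the first two rows, the factor $2$ on $R^*$ is unnecessary. For large $T$, Algorithm 2 and variant (a) have regret at most $R^*(n,T)+O(\sqrt{T\ln n})$. ∎

This answers objective (i). Among games that allow sublinear regret at all, it can be combined with a horizon-free mistake bound for every finite class **if and only if $r\ge2$**. The logarithmic bound of Halving can be kept if and only if $r=\infty$.

A small Littlestone dimension does not avoid the bound of Theorem 5. At each point, only $O(1)$ hypotheses of the classes used there differ from $y$. With full feedback, predicting $y$ until the first different label and then running Halving makes $O(1)$ mistakes.

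## IV. Examples

### A. Visible losses

Suppose the signal reveals whether the loss was zero. This covers full feedback, bandit feedback, and the loss-revealing model mentioned in [1]. If $y\in A_{j-1}(y)$, then $\ell(y,z)=0$ for all $z\in Z_j(y)$, and so $y\in A_j(y)$. Thus $r=\infty$, and the two guarantees do not conflict.

### B. Apple tasting

Let $\mathcal Y=\mathcal D=\{0,1\}$ with the 0–1 loss, and let only the prediction $1$ reveal the label. For $y=0$,
$$Z_1=A_1=B=\{0\},\qquad Z_2=\{0,1\},\qquad A_2=\emptyset.$$
For $y=1$, all the sets with $j\ge1$ equal $\{1\}$. The game is untied and has depth $1$. In the range of Theorem 6,
$$M(n,T,R)=\Theta\Big(\min\Big\{n\ln\Big(e+\frac{T}{nR}\Big),\sqrt{\lambda T}\Big\}\Big).$$
For large $R$ this recovers the bound of [4]. With $n$ fixed, regret $T^{0.99}$ already forces $\Omega(n\ln T)$ mistakes on realizable input.

### C. Forecasting with a tolerance

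Fix integers $w\ge1$ and $g\ge1$. Labels and predictions lie on a cycle of length $4(w+g+1)$. The loss is $0$ if their distance is at most $w$, and $1$ otherwise. The label is revealed if the distance exceeds $w+g$. Otherwise nothing is observed.

By symmetry, consider $y=0$. Induction gives, up to the first empty $A_j$,
$$Z_j=\{z:|z|\le(j-1)g\},\qquad A_j=\{a:|a|\le w-(j-1)g\}.$$
Hence $r=\lfloor w/g\rfloor+1$.

The labels $\pm(w+1)$ belong to $Z_{r+1}$. The predictions $\pm1$ belong to $B$ and have zero loss on these two labels, respectively. No prediction has zero loss on both, so the game is tied. Tied games therefore occur at every finite depth $r\ge1$.

For $w=g=1$, the trade-off is
$$\Theta\big(\min\{n,\ \sqrt{n+T/R},\ (\lambda^2T)^{1/3}\}\big).$$
The best horizon-free bound is of order $\sqrt n$. With sublinear regret it becomes of order $n$, as for Consistent.

### D. Untied games of every depth

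Let $r\ge2$ and $\mathcal Y=\{0,\dots,r\}$. Predicting a label incurs the 0–1 loss. The prediction $0$ reveals nothing, and the other labels reveal $y_t$. Add predictions $a_1,\dots,a_r$, where $a_j$ has loss $\mathbf 1[y_t\ge j]$ and reveals $y_t$ only if $y_t>j$.

For $y=0$ we get $Z_j=\{0,\dots,j-1\}$ for $j\le r+1$, with $A_r=\{a_r\}$, $A_{r+1}=\emptyset$ and $B=Z_r$. The point mass at $a_r$ satisfies (1). Each other label $y$ has $Z_j=\{y\}$ for all $j$, and the point mass at $y$ satisfies (1). So the game is untied and has depth $r$.

In examples B–D, every label is identified by some prediction. The usual combination of uniform exploration and exponential weights [8] then gives $R^*(n,T)=O(T^{2/3}(\ln n)^{1/3})$. Corollary 7 thus applies to all of them.

## V. Conclusion and Future Work

For a finite game, the depth and one linear feasibility test determine the order of the best mistake bound under a regret constraint. The horizon-free rates form an infinite hierarchy between those of Halving and Consistent. Protection against unrealizable input moves a game one step along this hierarchy.

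Theorem 6 does not give matching upper bounds for all budgets below $2R^*+C\sqrt{T\ln n}$, and we have not optimized the dependence on $K$. It also leaves open the corresponding trade-off for noisy signals, and for the weaker form of realizability in which some hypothesis has zero loss without naming the true labels.
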